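# Generalization error of spectral algorithms at all spectral scales and noise levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Velikanov, Panov and Yarotsky showed that, under power-law spectra and fixed noise, the loss of a spectral algorithm in two data models is asymptotically that of a naive diagonal model. Their theorem excludes algorithms whose loss localizes at the smallest empirical eigenvalues. We remove this exclusion and allow any noise level, including zero. Uniformly over algorithms, the expected loss equals the naive loss plus an explicit leakage term and an edge term, up to a lower-order error. The edge term is determined by limiting mixed moments of the design. The theorem applies to Gaussian features, to lattices and i.i.d. samples on tori and, for non-saturated targets, to i.i.d. samples on any closed manifold. It yields the sharp noise level at which the naive model fails for gradient flow. It also shows that all manifolds of a given dimension form one universality class, which differs from the Gaussian class.

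## 1 Introduction

Kernel methods are a standard proxy for wide neural networks, which motivates computing their error with the exact leading constant. Suppose a target $f^*$ is learned from $N$ observations with noise variance $\sigma^2$, by an algorithm with spectral profile $h(\lambda)$. Kernel ridge regression (KRR) has $h=\lambda/(\lambda+\eta)$, and gradient flow (GF) has $h=1-e^{-t\lambda}$. Let the kernel eigenvalues and target coefficients decay as $\lambda_l\asymp l^{-\nu}$ and $|c_l|^2\asymp l^{-\kappa-1}$.

Velikanov, Panov and Yarotsky (2024), cited below as VPY, introduced the *naive model of noisy observations* (NMNO),

$$
L^{\rm nmno}[h]=\frac12\sum_l\Big[|c_l|^2(1-h(\lambda_l))^2+\frac{\sigma^2}{N}h(\lambda_l)^2\Big],
$$

where the sum runs over the $N$ largest eigenvalues. Their Theorem 2 gives $L=(1+o(1))L^{\rm nmno}$ for a lattice on the circle, and for an approximate loss functional of Gaussian features. It assumes a fixed $\sigma>0$ and a Lipschitz condition that excludes GF. It also assumes that the loss does not localize at the scale $s=\nu$, meaning $\lambda\asymp N^{-\nu}$. We call this scale the *edge*.

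Above the edge, Li et al. (2024) proved the equivalence for analytic algorithms and i.i.d. samples in regular kernel spaces. A further preprint, *Risk equivalence between RKHS regression and sequence models for Lipschitz spectral algorithms*, is known to us only through its citation in Cheng (2026). We therefore claim no novelty for the equivalence at fixed noise above the edge.

At the edge, exact asymptotics are known for KRR (Cheng and Montanari, 2024) and for analytic filters (Cheng, 2026). These works need features with independent coordinates or convex concentration, and they give the Gaussian answer. Kim et al. (2026) bound the risk of general filters up to constants for independent coordinates. Sollich and Halees (2002) showed in a solvable example that the spectrum alone cannot determine a learning curve. None of these results gives the leading constant at the edge for i.i.d. samples in fixed dimension.

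*Our contribution* has three parts, summarized in Table 1.

**Loss functional.** Theorem 1 approximates the true expected loss with no localization hypothesis, uniformly in the profile and in $\sigma\ge0$. Profiles need only be locally Lipschitz and may vary on many scales at once.

**The models.** The theorem applies to an axiomatic class containing both models of VPY and i.i.d. sampling on manifolds. For $\kappa<2\nu$ the loss depends on the manifold only through its dimension. At the edge it differs from the Gaussian loss.

**Results for power-law spectrum.** For $\kappa>2\nu$ and random designs, NMNO is exact for tuned GF if and only if $\sigma^2\gg N^{-2\nu/(\kappa+1-2\nu)}$. Without noise, the loss at the edge has a limiting constant in the non-saturated, critical and saturated phases.

| Regime | Leading term | Determined by |
|---|---|---|
| Above the edge; $\kappa<2\nu$ or fixed $\sigma>0$ | NMNO | spectrum |
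| Above the edge; $\kappa\ge2\nu$, any $\sigma$ | NMNO + leakage | spectrum, a number $\chi$ |
| Any scale, any $\sigma$ | NMNO + leakage + edge | spectrum, $\chi$, local moments |

*Table 1. Theorem 2 of VPY belongs to the first row.*

## 2 Setting

**Population spectrum.** Fix $d\ge1$, $\nu>1$ and $\kappa>0$. Orthonormal features $\phi_l$ are indexed by $l\in\mathbb Z^d$. The kernel is $\sum_l\lambda_l\phi_l(x)\overline{\phi_l(x')}$ and the target is $f^*=\sum_lc_l\phi_l$, where

$$
\langle l\rangle=(1+|l|)^d,\qquad \lambda_l=\langle l\rangle^{-\nu},\qquad |c_l|^2=\langle l\rangle^{-\kappa-1}.
$$

For $d=1$ this is the Circle spectrum of VPY. We have $\#\{l:\langle l\rangle\le y\}\sim v_dy$, where $v_d$ is the volume of the unit ball. Put

$$
\Lambda=\operatorname{diag}(\lambda_l),\quad \Gamma=\operatorname{diag}(|c_l|),\quad S_{il}=N^{-1/2}\phi_l(x_i),\quad V=S^*S,\quad \Delta=V-I .
$$

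The normalized kernel matrix is $S\Lambda S^*$. Throughout, $\mathbb EV=I$.

**Generalization error.** We observe $y_i=f^*(x_i)+\sigma\varepsilon_i$ with independent standard noise, where $\sigma$ may depend on $N$. The loss is $L=\frac12\mathbb E\|\hat f-f^*\|^2$. The expectation is over the design, the noise, and independent random signs of the $c_l$.

**Data models.**

- *Wishart model.* The values $\phi_l(x_i)$ are i.i.d. standard Gaussians.
- *Lattice model.* Here $\phi_l(x)=e^{2\pi\mathrm i\,l\cdot x}$ on $\mathbb R^d/\mathbb Z^d$, and the inputs form a uniformly shifted grid of $N=M^d$ points. For $d=1$ this is the Circle model.
- *Manifold model.* The inputs are i.i.d. uniform on a closed connected Riemannian manifold of dimension $d$ and volume one. The $\phi_l$ are Laplace eigenfunctions, labelled so that their Laplace eigenvalues increase with $|l|$. The flat torus with Fourier features is the *Random Torus model*.

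In the Wishart, Lattice and Random Torus models, cross terms between different $c_l$ vanish by symmetry. In these models the random signs can be omitted.

Our theorem uses only the following properties.

**Assumption 1 (concentration).** For some $1<\alpha<\min(\nu,\kappa+1)$, the matrices $W_m=\operatorname{diag}\big((1+\langle l\rangle/m)^{-\alpha/2}\big)$ satisfy

$$
\mathbb E\operatorname{Tr}|W_m\Delta W_m|^p\le C_p\,m\,(m/N)^{p/2}\qquad(1\le m\le N,\ p\ge2).
$$

Let $D=\operatorname{diag}(\langle l\rangle/N)$. A *word* is a product $X=u_0(D)Vu_1(D)\cdots Vu_k(D)$ with fixed $k\ge0$ and $u_i\in C_c[0,\infty)$.

**Assumption 2 (local limit).**

(a) For every word, $N^{-1}\mathbb E\operatorname{Tr}X$ converges. We call these limits the *local moments*. For real $u$, the limit for $(u(D)Vu(D))^k$ is at most $(C_uk)^k$.

(b) The expected fraction of eigenvalues of $S\Lambda S^*$ in $(0,\epsilon N^{-\nu})$ tends to zero as $N\to\infty$ and then $\epsilon\to0$.

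**Assumption 3 (homogeneity, needed only for $\kappa\ge2\nu$).**

(a) The law of $(V_{k+a,l+a})_{k,l}$ does not depend on $a\in\mathbb Z^d$.

(b) There is $\chi\ge0$ such that, for $0<|k-l|<N^{1/d}$, we have $\mathbb E|V_{kl}|^2=\chi/N$ and $\mathbb E|X_{kl}|^2\le C_X/N$ for every word $X$.

**Proposition 1.** *All the models above satisfy Assumptions 1 and 2. Assumption 3 holds with $\chi=1$ for the Wishart and Random Torus models, and with $\chi=0$ for the Lattice model. All Manifold models of dimension $d$ have the same local moments.*

The proof is in Appendix D.

## 3 Spectral algorithms and their generalization error

A profile is a real function $h$ on $[0,\infty)$ with $h(0)=0$ that is locally Lipschitz on $(0,\infty)$. Write $r=1-h$. Quotients by $\lambda$ are set to zero at $\lambda=0$.

The estimator has coefficient vector $\Lambda S^*(h/\lambda)(S\Lambda S^*)\,y/\sqrt N$. Put $T=\Lambda^{1/2}V\Lambda^{1/2}$. The singular value decomposition of $S\Lambda^{1/2}$ gives

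$$
2L[h]=\mathbb E\big\|\Lambda^{1/2}r(T)\Lambda^{-1/2}\Gamma\big\|_{\rm HS}^2+\frac{\sigma^2}{N}\,\mathbb E\operatorname{Tr}\big[\Lambda^{1/2}(h^2/\lambda)(T)\Lambda^{1/2}\big].\tag{1}
$$

Products of unbounded matrices are read column by column. We call the two terms of (1) the signal part and the noise part.

**The envelope.** We measure errors against a blockwise upper estimate of the loss. For $0\le j\le J=\lfloor\log_2N\rfloor$, let $m_j=2^{-j}N$ and $\eta_j=m_j^{-\nu}$. Let $(\omega_j)$ be the piecewise linear partition of unity with nodes $\eta_j$, where $\omega_0=1$ on $[0,\eta_0]$ and $\omega_J=1$ on $[\eta_J,\infty)$. Define

$$
|u|_\eta=\sup_{\lambda\ge0}|u(\lambda)|+\operatorname*{ess\,sup}_{\lambda>0}\lambda(1+\lambda/\eta)|u'(\lambda)|,
$$

$$
\bar r_j=|\omega_jr|_{\eta_j},\qquad \bar q_j=|(1+\eta_j/\lambda)\,\omega_jh^2|_{\eta_j}.
$$

If $\kappa<\nu-1$, add $|\eta_0\omega_0h/\lambda|_{\eta_0}$ to $\bar r_0$. Set

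$$
\begin{aligned}
&A_N=0, && a_N=N^{-\kappa} &&\text{if }\kappa<2\nu,\\
&A_N=\textstyle\sum_{\langle l\rangle\le N}|c_l|^2/\lambda_l^2,\quad && a_N=A_NN^{-2\nu}\quad &&\text{if }\kappa\ge2\nu .
\end{aligned}
$$

Thus $A_N\asymp\log N$ for $\kappa=2\nu$, and $A_N$ converges for $\kappa>2\nu$. The envelope is

$$
\bar L=\sum_{j=0}^J\bar L_j,\qquad \bar L_j=\Big(m_j^{-\kappa}+\frac{A_N}{N}m_j^{1-2\nu}\Big)\bar r_j^2+\sigma^2\frac{m_j}{N}\bar q_j .
$$

In each corollary below, $\bar L$ has the same order as the loss.

## 4 Explicit form of the loss functional

The explicit part of our approximation is

$$
2L^0[h]=\sum_{l\in\mathbb Z^d}\Big[\Big(|c_l|^2+\frac{\chi A_N}{N}\lambda_l^2\Big)r(\lambda_l)^2+\frac{\sigma^2}{N}h(\lambda_l)^2\Big].\tag{2}
$$

Summing over blocks gives $L^0\lesssim\bar L$.

We call the term containing $\chi A_N$ the *leakage*. It appears because fluctuations of the design move part of the leading target components into directions that the algorithm does not fit. A term of this order occurs, up to constants, in the bounds of Kim et al. (2026).

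To isolate the edge, put $\Omega_n=\sum_{j\le n}\omega_j$ and

$$
\tilde r_n(\mu)=(\Omega_nr)(N^{-\nu}\mu),\qquad \tilde q_n(\mu)=(\Omega_nh^2)(N^{-\nu}\mu).
$$

## 5 Results under power-law spectral distributions

### 5.1 The loss at all scales

**Theorem 1.** *Let Assumptions 1 and 2 hold, and also Assumption 3 if $\kappa\ge2\nu$. There are linear functionals $\mathcal N,\mathcal C$ and a quadratic form $\mathcal B$, independent of $N$ and determined by $d,\nu,\kappa,\chi$ and the local moments, with $\mathcal C=0$ for $\kappa<2\nu$, such that*

$$
\mathcal E_n[h]=\sigma^2\mathcal N[\tilde q_n]+a_N\mathcal B[\tilde r_n]+2N^{-\nu}\mathcal C[\tilde r_n]\sum_{\langle l\rangle\le N}\frac{|c_l|^2r(\lambda_l)}{\lambda_l}
$$

*satisfies*

$$
\lim_{n\to\infty}\ \limsup_{N\to\infty}\ \sup_{h,\ \sigma\ge0}\ \frac{\big|2L[h]-2L^0[h]-\mathcal E_n[h]\big|}{\bar L}=0.\tag{3}
$$

*The supremum is over all pairs $(h,\sigma)$ with $\bar L<\infty$. Moreover,*

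$$
|\mathcal E_n[h]|\le C_n\Big(\bar L\sum_{j\le n}\bar L_j\Big)^{1/2}.\tag{4}
$$

The proof occupies Appendices A–C. The consequences below are proved in Appendix E.

By (3), two models with the same local moments, and the same $\chi$ if $\kappa\ge2\nu$, have losses that differ by $o(\bar L)$, uniformly in $h$ and $\sigma$. For $\kappa<2\nu$ this applies to any two manifolds of the same dimension.

### 5.2 Noisy observations and model equivalence

**Corollary 1.** *Suppose that $h=h_N$ and $\sigma=\sigma_N$ satisfy $\bar L=O(L^0)$, and $\bar L_j=o(\bar L)$ for each fixed $j$. Then $L=(1+o(1))L^0$. If $\kappa<2\nu$, or if $\sigma>0$ is fixed and the $h_N$ are uniformly bounded, then also $L=(1+o(1))L^{\rm nmno}$.*

For bounded profiles, this contains the Circle case of Theorem 2 of VPY. In the Wishart model it concerns the true loss. It also covers GF, for which it shows exactly where NMNO fails.

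**Corollary 2.** *Let $h=1-e^{-t\lambda}$ with $1\ll t\ll N^\nu$. Assume $\chi>0$ if $\kappa\ge2\nu$. For any $\sigma=\sigma_N\ge0$,*

$$
\frac{2L}{v_d}\sim\frac{\Gamma(\frac\kappa\nu)}{\nu\,(2t)^{\kappa/\nu}}+\frac{\chi A_N}{N}\,\frac{\Gamma(2-\frac1\nu)}{\nu\,(2t)^{2-1/\nu}}+\frac{\sigma^2}{N}\,\Gamma(1-\tfrac1\nu)(2-2^{1/\nu})\,t^{1/\nu},\tag{5}
$$

*where $\Gamma(\cdot)$ is the gamma function. In particular, let $\kappa>2\nu$ and $N^{-\kappa}\ll\sigma^2\lesssim1$, and take $t\asymp(N/\sigma^2)^{\nu/(\kappa+1)}$, the order that minimizes NMNO. Then*

$$
L/L^{\rm nmno}\to1\quad\Longleftrightarrow\quad\sigma^2N^{2\nu/(\kappa+1-2\nu)}\to\infty .
$$

*If the last quantity tends to zero, then $L/L^{\rm nmno}\to\infty$.*

### 5.3 Noiseless observations and the scale $s=\nu$

**Corollary 3.** *Let $h(\lambda)=g(N^\nu\lambda)$, where $|1-g|+\mu|g'|\lesssim(1+\mu)^{-1}$ on $(0,\infty)$ and $\mu(1-g(\mu))$ converges as $\mu\to\infty$. If $\sigma\ne0$ or $\kappa<\nu-1$, assume also $|g|+\mu|g'|\lesssim\mu$. Then*

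$$
L[h]=(B_g+o(1))\,a_N+(V_g+o(1))\,\sigma^2,\qquad B_g>0 .
$$

*The constants depend on the data model only through $\chi$ and the local moments.*

This includes KRR with $\eta\propto N^{-\nu}$ and GF with $t\propto N^\nu$. For $\kappa\ge\nu-1$ it also includes noiseless interpolation. The next result shows that the dependence on the local moments is real, even for the optimal algorithm.

**Proposition 2.** *Let $\kappa=\nu-1$ and $\sigma^2=N(\rho N)^{-\nu}$, with $\rho\in(0,1]$ fixed. In each model, $2\inf_hL[h]\sim\Psi(\rho)(\rho N)^{1-\nu}$. The same holds for $L^0$ with a constant $\Psi^0$. For every $d$ and $\nu$, and all sufficiently small $\rho$,*

$$
\Psi^0<\Psi^{\rm lattice}(\rho)<\Psi^{\rm wishart}(\rho)<\Psi^{\rm manifold}(\rho).
$$

Hence no formula in $(\lambda_l,c_l,\sigma,N)$ is asymptotically exact for both Gaussian features and i.i.d. samples in fixed dimension.

## 6 Discussion

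Above the edge, the data model enters the loss through at most one number, $\chi$. At the edge it enters through its local moments. These are sums over non-crossing partitions for Gaussian features, and sums over all partitions for manifolds.

The result has the following limits.

- The edge functionals are constructed as limits and are not given in closed form.
- Like VPY, we use exact power laws.
- For $\kappa\ge2\nu$ we need homogeneity, so curved manifolds are not covered in that phase.
- The envelope is infinite for interpolation when $\sigma>0$ or $\kappa<\nu-1$. Profiles with jumps at positive $\lambda$ are not treated.

## A Estimates at one spectral scale

Random designs have gaps, so operator-norm estimates lose logarithmic factors near the edge. We work in Schatten norms instead.

### A.1 Notation and tools

Fix $m\in[1,N]$ and put $\delta=\sqrt{m/N}$. In Appendices A and B we use *the units of scale $m$*: the symbols $\Lambda,T,\Gamma$ stand for $m^\nu\Lambda$, $m^\nu T$, $m^{(\kappa+1)/2}\Gamma$. Implicit constants never depend on $N,m,h,\sigma$.

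Let $\tau=m^{-1}\mathbb E\operatorname{Tr}$ and $\|X\|_p=\tau(|X|^p)^{1/p}$. For operators, $X=O(y)$ means that $\|X\|_p\le C_py$ for all sufficiently large finite $p$.

Call $X$ *tame* if it is the sum of an $O(1)$ operator and an operator of norm at most $C$. By Hölder's inequality, products of tame operators are tame, and multiplication by a tame operator preserves $O(y)$. The letter $\mathsf T$ denotes any tame operator.

We use two published results.

- **Potapov and Sukochev (2011).** Let $\Phi$ be Lipschitz and $1<p<\infty$. For any real sequences $(x_a)$ and $(y_b)$, entrywise multiplication by $\mathbf 1_{x_a\ne y_b}\frac{\Phi(x_a)-\Phi(y_b)}{x_a-y_b}$ has norm at most $C_p\operatorname{Lip}\Phi$ on the Schatten $p$-class. Also, $\|\Phi(A)-\Phi(B)\|_p\le C_p\operatorname{Lip}\Phi\,\|A-B\|_p$ for self-adjoint $A,B$.
- **Ando (1988).** For $A,B\succeq0$ and $p\ge1$, $\|A^{1/2}-B^{1/2}\|_{2p}^2\le\|A-B\|_p$.

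Schur multipliers were also applied to spectral filters by Kim et al. (2026).

Define

$$
Q=(I+\Lambda)^{-1/2},\qquad P=\Lambda^{1/2}Q,\qquad E=P\Delta P,\qquad Z=(I+E)^{-1}=Q^{-1}(I+T)^{-1}Q^{-1}.
$$

Since $P\lesssim W_m$, we have $E=O(\delta)$ and $\|P\|_q\lesssim1$ for $q\ge2$. Hölder's inequality gives

$$
\|P\mathsf T\|_2\lesssim1,\qquad|\tau(P\mathsf TP)|\lesssim1.\tag{6}
$$

The entries of $\Lambda^{-1}\Gamma$ are $(\langle l\rangle/m)^{\nu-(\kappa+1)/2}$. If $\kappa<2\nu$, the exponent exceeds $-1/2$. Hölder's inequality with an exponent slightly above $2$ then gives $\gamma'>0$ such that

$$
\|\mathsf T\Lambda^{-1}\Gamma\,\mathbf 1_{\langle l\rangle\le\epsilon m}\|_2\lesssim\epsilon^{\gamma'}\qquad(\epsilon\le1).\tag{7}
$$

### A.2 Stability

**Lemma 1.** *$Z\mathbf 1_{Z>2}=O(1)$ and $Z-I=O(\delta)$. Consequently $Z^{\pm1/2}-I=O(\delta)$.*

*Proof.* Take $1\le m'\le m$ and put $b=(m/m')^\nu$. Let $k$ be the number of eigenvalues below $-1/2$ of the matrix $E$ of scale $m'$. By Assumption 1,

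$$
\mathbb Ek\lesssim m'(m'/N)^{p/2}\le m\,b^{-p/(2\nu)}.
$$

On a subspace of codimension $k$, the quadratic forms satisfy $b+T\ge\frac12(b+\Lambda)$. On this subspace,

$$
I+T\ge b^{-1}(b+T)\ge(2b)^{-1}(I+\Lambda).
$$

By the min–max principle, $Z$ has at most $k$ eigenvalues above $2b$. This holds for every $b\in[1,m^\nu]$, and $\|Z\|_{\rm op}\le2m^\nu$. As $p$ is arbitrary, integrating the tail bound gives $Z\mathbf 1_{Z>2}=O(1)$.

Thus $Z$ is tame and $Z-I=-ZE=O(\delta)$. Finally, apply $|\sqrt z-1|\le|z-1|$ to $Z$ and $Z^{-1}$. ∎

For a function $f(\mu)$, define

$$
[f]=|(1+\mu)f|_1,\qquad R[f]=\Lambda^{1/2}f(T)\Lambda^{1/2},\qquad R^0[f]=\Lambda f(\Lambda).
$$

Define $\psi$ by $\psi\big(\frac{\mu}{1+\mu}\big)=(1+\mu)f(\mu)$. Then $[f]=\sup|\psi|+\operatorname{ess\,sup}\theta|\psi'(\theta)|$.

The operator $Z^{1/2}Q(I+T)^{1/2}$ is unitary. It conjugates $T(I+T)^{-1}$ to $\Theta=Z^{1/2}PVPZ^{1/2}$. Therefore

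$$
R[f]=PG[f]P,\qquad G[f]=Z^{1/2}\psi(\Theta)Z^{1/2},\qquad R^0[f]=P\psi(P^2)P.\tag{8}
$$

**Lemma 2.** *Let $[f]\le1$. Then $G[f]$ is tame. If $f$ vanishes on $[0,2^{-\nu}]$, then $R[f]-R^0[f]=P\,O(\delta)\,P$.*

*Proof.* The first claim follows from Lemma 1. In the second case $\psi$ is Lipschitz. Also $\Theta-P^2=O(\delta)$, because $PVP=P^2+E$. Apply the Potapov–Sukochev theorem and Lemma 1 to (8). ∎

### A.3 Individual columns

In the saturated phase a few columns carry the loss, and normalized traces do not see them. We recover these columns by proving Hölder continuity in the column index.

**Lemma 3.** *Let $\Theta$ and $\Theta'=U^*\Theta U$ be compact, with spectra in $[0,1]$ and $U$ invertible. Suppose $|\psi|\le1$ and $\theta|\psi'(\theta)|\le1$, with a jump at zero allowed. Then for $1<p<\infty$,*

$$
\|\psi(\Theta')-\psi(\Theta)\|_p\le C_p\big(\|U-I\|_p+\|U^{-1}-I\|_p\big).
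$$

*Proof.* We have $\Theta'-\Theta=\Theta'B+B'\Theta$, where $B=I-U^{-1}$ and $B'=U^*-I$. Take matrix entries between eigenvectors of $\Theta'$ and $\Theta$, with eigenvalues $x_a$ and $y_b$.

The function $\Phi(\theta)=\theta\psi(\theta)$ is Lipschitz. Let $\Phi_{ab}$ be its divided difference at $x_a,y_b$. The $(a,b)$ entry of $\psi(\Theta')-\psi(\Theta)$ equals

$$
\mathbf 1_{x_a\ne y_b}\big[(\Phi_{ab}-\psi(y_b))B_{ab}+(\Phi_{ab}-\psi(x_a))B'_{ab}\big].
$$

Apply the Potapov–Sukochev theorem to $\Phi$ and to the identity function. ∎

Write $\|v\|_{\mathbb E}=(\mathbb E\|v\|^2)^{1/2}$, $F[f]=R[f]\Delta$, $F^0[f]=R^0[f]\Delta$ and $\gamma=1/(4d)$.

**Lemma 4.** *Let Assumption 3(a) hold, $[f]\le1$ and $\langle l\rangle\le m$.*

*(i) $\|Fe_l\|_{\mathbb E}+\|F^0e_l\|_{\mathbb E}\lesssim\delta$.*

*(ii) Let $z_l$ be $\mathbb EF_{ll}$, or $\|\mathbf 1_{l+\mathcal U}Fe_l\|_{\mathbb E}$ for a set $\mathcal U\subset\mathbb Z^d$. Then $|z_l-z_0|\lesssim\delta(\langle l\rangle/m)^\gamma$, uniformly in $\mathcal U$.*

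*(iii) If $f$ vanishes on $[0,2^{-\nu}]$, then $\|(F-F^0)e_l\|_{\mathbb E}\lesssim\delta\big(\delta^\gamma+(\langle l\rangle/m)^\gamma\big)$.*

*Proof.* **Shifting the spectrum.** Let $k\in\mathbb Z^d$ with $\zeta=|k|/m^{1/d}\lesssim1$. A subscript $k$ on an operator means that $\lambda_l$ is replaced by $\lambda_{l+k}$, while $V$ is kept. By Assumption 3(a), Lemma 1 holds for $Z_k$.

The function $\log(1+x^{d\nu})$ has derivative $\lesssim(1+x)^{-1}$. Hence $P_k=(I+w)P$, where $w$ is diagonal, $(I+w)^{-1}$ is bounded, and

$$
|w_l|\lesssim\frac{\zeta}{1+|l|/m^{1/d}} .
$$

It follows that $w$, $E_k-E$ and $Z_k-Z$ are all $O(\zeta)$. By Ando's inequality, $U=Z^{-1/2}(I+w)Z_k^{1/2}$ satisfies $U^{\pm1}-I=O(\zeta^{1/2})$. Also,

$$
\Theta_k=U^*\Theta U,\qquad R_k=PZ^{1/2}U\psi(\Theta_k)U^*Z^{1/2}P .
$$

Lemma 3 gives $R_k-R=P\,O(\zeta^{1/2})\,P$. The same holds for $R^0$, since $\theta\psi(\theta)$ is Lipschitz. By Assumption 1, for any fixed $C$,

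$$
(F_k-F)\mathbf 1_{\langle l\rangle\le Cm}=O(\delta\zeta^{1/2}),
$$

and likewise for $F^0$.

Let $z_l$ be a sequence as in (ii), formed from $F$, $F^0$ or $F-F^0$. By Assumption 3(a), $z_{l+k}$ is the same quantity computed at $l$ from the shifted operator. Since $\sum_l\|Xe_l\|^p\le\operatorname{Tr}|X|^p$ for $p\ge2$,

$$
\sum_{\langle l\rangle\le Cm}|z_{l+k}-z_l|^p\lesssim m(\delta\zeta^{1/2})^p.\tag{9}
$$

**Chaining.** We argue as in the Morrey embedding. Fix a large $p\ge4d$. Let $\bar z_i(l)$ be the average of $z$ over the cube of side $3^i$ centered at $l$. For $|k|\lesssim3^i\lesssim m^{1/d}$, (9) gives

$$
|\bar z_i(l+k)-\bar z_i(l)|\lesssim\delta(3^{id}/m)^{\frac1{2d}-\frac1p}\lesssim\delta(3^{id}/m)^\gamma .
$$

Now $\bar z_0(l)=z_l$, and $\bar z_{i+1}(l)$ is an average of such values $\bar z_i(l+k)$. Telescope at both $l$ and $0$ up to the level where $3^{id}\asymp\langle l\rangle$, and compare the two averages at that level. This proves (ii) for all three operators.

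Averaging (ii) over $\langle l\rangle\le y$, where $1\le y\le m$, gives

$$
|z_0|\lesssim\delta(y/m)^\gamma+(m/y)^{1/p}\|X\mathbf 1_{\langle l\rangle\le m}\|_p ,
$$

where $X$ is the operator in question. For $X=F$ or $F^0$ the last norm is $\lesssim\delta$, and $y=m$ proves (i). In case (iii), for $X=F-F^0$, it is $\lesssim\delta^2$ by Lemma 2. Taking $y=\max(1,\delta m)$ proves (iii). ∎

## B Limits at the edge

Here $m=N$. Let $\mathcal A$ consist of the sequences $(X_N)$ that can be approximated arbitrarily well in $\limsup_N\|\cdot\|_p$ by linear combinations of words, for every large $p$. Let

$$
\mathcal A^+=\mathcal A+\{w(D):w\text{ bounded and continuous}\}.
$$

Words are $O(1)$ by Assumption 1. So by Hölder's inequality $\mathcal A^+$ is a $*$-algebra, and $\mathcal A$ is an ideal in it. Hölder's inequality, Assumption 2(a) and Riemann sums show that

$$
\tau(w(D)X)\text{ converges if }X\in\mathcal A^+,\ w\text{ is continuous and }|w(x)|\lesssim(1+x)^{-\alpha}.\tag{10}
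$$

If $w_1,w_2$ are continuous and $o(x^{-\alpha/2})$ at infinity, truncation and Assumption 1 show that $w_1(D)$ and $w_1(D)Vw_2(D)$ lie in $\mathcal A$. In particular $P,E\in\mathcal A$.

**Lemma 5.** *If $[f]\le1$, then $G[f]\in\mathcal A^+$. Two models with the same local moments admit common approximating words.*

*Proof.* Let $E_u=u(D)Eu(D)$ for a real $u\in C_c[0,\infty)$. It acts on a coordinate space $\{\langle l\rangle\le bN\}$, whose projection lies in $\mathcal A$. Let $\mathfrak m_N$ be its expected eigenvalue counting measure on that space, divided by $N$.

By Assumption 2(a), the moments of $\mathfrak m_N$ converge and the $k$-th limit is at most $(Ck)^k$ in absolute value. So $\mathfrak m_N$ converges, with all moments, to a measure $\mathfrak m$ that has an exponential moment. This measure is determined by the local moments.

Polynomials are dense in $L^p(\mathfrak m)$. Hence $\varphi(E_u)\in\mathcal A$ for every Lipschitz $\varphi$ with $\varphi(0)=0$. Letting $u\uparrow1$ and using the Potapov–Sukochev theorem gives $\varphi(E)\in\mathcal A$.

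For $y\ge2$, the operator $\min(Z^{1/2},y)-I$ is such a function of $E$. It differs from $Z^{1/2}-I$ by $O(1/y)$, by Lemma 1. Thus $Z^{1/2}\in\mathcal A^+$ and $\Theta\in\mathcal A$.

If $\psi$ is continuous and constant near zero, approximate $(\psi(\theta)-\psi(0))/\theta$ uniformly by polynomials. This gives $\psi(\Theta)\in\mathcal A^+$. A general $\psi$ can be brought to this form by changing it on $(0,\epsilon)$ only. The resulting change of $\psi(\Theta)$ has bounded norm. By Assumption 2(b), its expected rank divided by $N$ is arbitrarily small, so it is small in $\|\cdot\|_p$.

The polynomials used depend only on $\mathfrak m$ and $\psi$, and the truncation levels can be chosen for two models at once. ∎

**Lemma 6.** *The following quantities are bounded and converge, uniformly over the stated sets. Their limits are determined by the local moments.*

*(a) $\tau(R[f])$, for $[f]\le1$.*

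*(b) If $\kappa<2\nu$: $\|R[u]\Lambda^{-1}\Gamma\|_2^2$, for $[u]\le1$. When $\kappa<\nu-1$ we also require $[(u-u(0))/\mu]\le1$.*

*(c) Under Assumption 3: $\|F[f]e_0\|_{\mathbb E}^2$ and $\mathbb EF[f]_{00}$, for $[f]\le1$. Moreover,*

$$
\lim_{\epsilon\to0}\limsup_{N\to\infty}\sup_{[f]\le1}\ \sum_{0<|k|^d\le\epsilon N}\mathbb E|F[f]_{k0}|^2=0.\tag{11}
$$

*Proof.* We first treat a fixed function. Part (a) follows from (8), (10) and Lemma 5.

For (b), split the columns by a continuous partition $1=w_0^2+w_1^2+w_2^2$ in $D$, with supports in $[0,2\epsilon]$, $[\epsilon,1]$ and $[1/2,\infty)$.

- The first part is uniformly small, by (7).
- The second part has the form $\tau(P^2XX^*)$ with $X\in\mathcal A^+$, so it converges.
- If $\kappa\ge\nu-1$, the third part has the same form, because $P\Lambda^{-1}\Gamma w_2$ is bounded.
- If $\kappa<\nu-1$, put $f=(u-u(0))/\mu$. Then $R[u]\Lambda^{-1}\Gamma w_2=u(0)\Gamma w_2+PG[f]\,(PV\Gamma w_2)$. Since $PV\Gamma w_2\in\mathcal A$, (10) applies after expanding the square.

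For (c), take a nonzero real $w\in C_c[0,\infty)$ supported in $[0,y]$, with $y\le1$. By Lemma 4, the two quantities are within $Cy^\gamma$ of

$$
\frac{\|Fw(D)\|_2^2}{\tau(w(D)^2)}\qquad\text{and}\qquad\frac{\tau(w(D)Fw(D))}{\tau(w(D)^2)} .
$$

Both converge, because $Fw(D)\in P\mathcal A$. Let $y\to0$.

Let $z_l^2=\sum_{0<|k-l|^d\le\epsilon N}\mathbb E|F_{kl}|^2$. Lemma 4(ii) gives

$$
z_0^2\lesssim y^{2\gamma}+(yN)^{-1}\sum_{\langle l\rangle\le yN}z_l^2 .
$$

Choose $w\in C_c$ equal to one on $[0,y]$, and approximate $Fw(D)$ within $\epsilon'$ in $\|\cdot\|_2$ by a combination $X$ of words. By Assumption 3(b), the right side is $\lesssim y^{2\gamma}+\epsilon'^2/y+C_X\epsilon$. Let $\epsilon$, $\epsilon'$ and $y$ tend to zero in this order. This proves (11) for fixed $f$.

It remains to prove uniformity. By the Arzelà–Ascoli theorem, the functions $\psi$ with $[f]\le1$ are totally bounded on $\{0\}\cup[\epsilon,1]$. Replace $\psi$ by a nearby element of a finite net. Then $\psi(\Theta)$ changes by an operator of small norm, plus a bounded operator of small normalized expected rank. By Hölder's inequality, every trace above changes by a small amount. The reductions to traces were already uniform. ∎

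## C Proof of Theorem 1

We return to the original units. Each piece $\omega_jr$ or $\omega_jh^2$ is estimated at the scale $m=m_j$, where $\delta=2^{-j/2}$. In those units, pieces with $j\ge1$ vanish on $[0,2^{-\nu}]$, and $\delta=1$ for $j=0$. So in every case Lemma 2 gives

$$
R[f]-R^0[f]=\delta\,[f]\,P\mathsf TP.\tag{12}
$$

### C.1 The noise part

The $j$-th piece equals $\sigma^2(m_j/N)\tau(R[f])$, where $f(\mu)=(\omega_jh^2)(\eta_j\mu)/\mu$ and $[f]=\bar q_j$. Replacing $R$ by $R^0$ gives the corresponding piece of (2).

By (6) and (12), the difference is $\lesssim2^{-j/2}\bar L_j$. The pieces $j>n$ therefore contribute at most $C2^{-n/2}\bar L$. By Lemma 6(a), the pieces $j\le n$ contribute $\sigma^2\mathcal N[\tilde q_n]+o(\bar L)$, where, in the units of scale $N$,

$$
\mathcal N[q]=\lim_N\tau\big(R[q/\mu]-R^0[q/\mu]\big).
$$

### C.2 The signal part: high columns

Let $\|\cdot\|$ be the norm $(\mathbb E\|\cdot\|_{\rm HS}^2)^{1/2}$. Put

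$$
X_0=r(\Lambda)\Gamma,\qquad Y[u]=\Lambda^{1/2}\big(u(T)-u(\Lambda)\big)\Lambda^{-1/2}\Gamma,\qquad Y_j=Y[\omega_jr].
$$

The signal part is $\|X_0+\sum_jY_j\|^2$, and $\|X_0\|^2\lesssim\bar L$. Call column $l$ *low* for $j$ if $\langle l\rangle\le m_j/4$, and *high* otherwise. There are no low columns for $j=J$.

In the units of scale $m_j$, let $u$ be the rescaled piece $\omega_jr$, and let $f=(u-u(0))/\mu$. Then

$$
Y_j=(R[u]-R^0[u])\Lambda^{-1}\Gamma=(R[f]-R^0[f])\Gamma+R[f]\Delta\Gamma.\tag{13}
$$

The squared norm in the original units is $m_j^{-\kappa}\|\cdot\|_2^2$.

On high columns $\Gamma\lesssim W_{m_j}$, so there $P\Delta\Gamma=O(\delta)$. If $j\ge1$ or $\kappa<\nu-1$, then $[f]\lesssim\bar r_j$, and we use the second form in (13). If $j=0$ and $\kappa\ge\nu-1$, then $P\Lambda^{-1}\Gamma$ is bounded on high columns, and we use the first form. In both cases (6) and (12) give

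$$
\|Y_j\mathbf 1_{\rm high}\|^2\lesssim2^{-j}m_j^{-\kappa}\bar r_j^2.\tag{14}
$$

### C.3 Non-saturated phase $\kappa<2\nu$

For low columns use the first form in (13), together with (7) and (12). Combined with (14), this gives

$$
\|Y_j\|\lesssim2^{-j/2}\bar L_j^{1/2},\qquad\|Y_j\mathbf 1_{\langle l\rangle\le m_n}\|\lesssim2^{-j/2}2^{-\gamma'(n-j)}\bar L_j^{1/2}\quad(j\le n).\tag{15}
$$

The signal part exceeds $\|X_0\|^2$ by $2\operatorname{Re}\langle X_0,Y[r]\rangle+\|Y[r]\|^2$.

By the first bound in (15), replacing $Y[r]$ by $Y[\Omega_nr]$ costs at most $C2^{-n/2}\bar L$. The matrix $X_0-(\Omega_nr)(\Lambda)\Gamma$ is supported on the columns $\langle l\rangle\le m_n$. By the second bound, replacing $X_0$ by $(\Omega_nr)(\Lambda)\Gamma$ costs at most $C2^{-cn}\bar L$ for some $c>0$.

By Lemma 6(b), what remains is $N^{-\kappa}\mathcal B[\tilde r_n]+o(\bar L)$, where, in the units of scale $N$,

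$$
\mathcal B[u]=\lim_N\big(\|R[u]\Lambda^{-1}\Gamma\|_2^2-\|u(\Lambda)\Gamma\|_2^2\big).
$$

This proves (3) for $\kappa<2\nu$.

### C.4 Critical and saturated phases $\kappa\ge2\nu$

Put $b_l=|c_l|/\lambda_l$, $s_j^2=\bar r_j^2m_j^{1-2\nu}/N$ and $s^2=\sum_js_j^2$. Then $s^2\le\bar L/A_N$.

**Low columns.** Work in the units of scale $m_j$. The piece $u$ is supported in $[0,2^\nu]$, while a low column has $\lambda_l\ge2\cdot2^\nu$. Let $u_l(\mu)=u(\mu)/(1-\mu/\lambda_l)$. The identity $(T-\lambda_l)e_l=\lambda_l^{1/2}\Lambda^{1/2}\Delta e_l$ gives

$$
\Lambda^{1/2}u(T)\Lambda^{-1/2}e_l=-\lambda_l^{-1}F[u_l]e_l,\qquad[u_l-u]\lesssim\bar r_j/\lambda_l .
$$

From now on $F$ and $F^0$ are taken in the original units, which multiplies them by $\eta_j$. For low columns, Lemma 4 yields

$$
\|Y_je_l\|_{\mathbb E}\lesssim b_ls_j,\qquad\|Y_je_l+b_lF[\omega_jr]e_l\|_{\mathbb E}\lesssim b_ls_j(\langle l\rangle/m_j)^\nu,\tag{16}
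$$

$$
\|F^0[\omega_jr]e_l\|_{\mathbb E}\lesssim s_j,\qquad\|(F-F^0)[\omega_jr]e_l\|_{\mathbb E}\lesssim s_j\big(2^{-j\gamma/2}+(\langle l\rangle/m_j)^\gamma\big).\tag{17}
$$

**Step 1: reduction to the leading columns.** Set

$$
m_*=(N/A_N)^{1/(\kappa+1-2\nu)},\quad m'=\frac{m_*}{\log N},\quad\mathcal H=\Big\{l:\langle l\rangle\le\frac{m'}{\log N}\Big\},\quad\hat r=\sum_{m_j\ge m'}\omega_jr .
$$

By (14) and (16),

$$
\|Y_j\|^2\lesssim A_Ns_j^2\le\bar L_j\,(m_j/m_*)^{\kappa+1-2\nu}.
$$

So the pieces with $m_j<m'$ have total norm $o(\bar L^{1/2})$. The same comparison shows that replacing $r$ by $\hat r$ in the leakage term of (2) costs $o(\bar L)$.

For $m_j\ge m'$, the columns of $Y_j$ outside $\mathcal H$ have squared norm $\lesssim\epsilon_NA_Ns_j^2$, again by (14) and (16). There are two cases.

- If $\kappa>2\nu$, then $\epsilon_N$ is a negative power of $N$, and there are $O(\log N)$ such $j$.
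- If $\kappa=2\nu$, then $\epsilon_N=\log\log N/\log N$, and there are $O(\log\log N)$ such $j$.

By Cauchy–Schwarz, these columns have total norm $o(\bar L^{1/2})$. Also $\sum_{\mathcal H}b_l^2\sim A_N$.

Each row meets the support of at most two of the vectors $F^0[\omega_jr]e_l$. Hence (17) gives $\|F^0[\hat r]e_l\|_{\mathbb E}+\|F[\hat r]e_l\|_{\mathbb E}\lesssim s$ for $l\in\mathcal H$. By (16), the signal part equals

$$
\|X_0\|^2+\sum_{l\in\mathcal H}b_l^2\|F[\hat r]e_l\|_{\mathbb E}^2-2\sum_{l\in\mathcal H}\frac{|c_l|^2r(\lambda_l)}{\lambda_l}\operatorname{Re}\mathbb EF[\hat r]_{ll}+o(\bar L).\tag{18}
$$

**Step 2: separating leakage from the edge.** For $l\in\mathcal H$, put

$$
\mathcal Q_l[u]=\|F[u]e_l\|_{\mathbb E}^2-\frac\chi N\sum_k\lambda_k^2u(\lambda_k)^2 .
$$

We claim that $(\mathcal Q_l[\hat r]-\mathcal Q_l[\Omega_nr])/s^2\to0$ as $N\to\infty$ and then $n\to\infty$, uniformly in $h$ and $l$.

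Fix $i<n$ and let $v=(F-F^0)[\Omega_ir]e_l$. For both $u=\hat r$ and $u=\Omega_nr$, (17) gives

$$
\|F[u]e_l-F^0[u]e_l-v\|_{\mathbb E}\lesssim(2^{-i\gamma/2}+o(1))\,s .
$$

The vectors $F^0[\hat r]e_l$ and $F^0[\Omega_nr]e_l$ differ only in rows $k$ with $m'/2\le\langle k\rangle\le m_n$. In these rows $0<|k-l|^d\lesssim2^{-n}N$, so $\mathbb E|\Delta_{kl}|^2=\chi/N$ for large $n$. The difference of the squared norms of these two vectors therefore cancels the difference of the explicit sums exactly.

It remains to bound the cross term with $v$ on these rows. There $v$ coincides with $F[\Omega_ir]e_l$. By Lemma 4(ii) and (11), its norm on these rows divided by $s$ tends to zero as $N\to\infty$ and then $n\to\infty$, for fixed $i$. Letting $i\to\infty$ proves the claim.

Moreover, $F^0[\omega_jr]_{ll}=0$ on low columns. So (17) also gives

$$
|\mathbb EF[\hat r]_{ll}-\mathbb EF[\Omega_nr]_{ll}|\lesssim(2^{-n\gamma/2}+o(1))\,s .
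$$

**Step 3: the limit.** For fixed $n$, Lemma 4(ii) lets us replace $l\in\mathcal H$ by $0$. This costs $o(s^2)$ in $\mathcal Q_l[\Omega_nr]$ and $o(s)$ in $\mathbb EF[\Omega_nr]_{ll}$. By Lemma 6(c) we may define, in the units of scale $N$,

$$
\mathcal B[u]=\lim_N\big(\|F[u]e_0\|_{\mathbb E}^2-\chi\,\tau(\Lambda^2u(\Lambda)^2)\big),\qquad\mathcal C[u]=-\lim_N\operatorname{Re}\mathbb EF[u]_{00}.
$$

By Cauchy–Schwarz, $\sum_{\langle l\rangle\le N}|c_l|^2|r(\lambda_l)|/\lambda_l\lesssim(A_N\bar L)^{1/2}$, and the part of this sum outside $\mathcal H$ is $o((A_N\bar L)^{1/2})$. Substituting into (18) proves (3).

Finally, in both phases the functionals are bounded in the norms of Lemma 6 on functions with a fixed compact support. These norms of $\tilde r_n$ and $\tilde q_n/\mu$ are at most $C_n\sum_{j\le n}\bar r_j$ and $C_n\sum_{j\le n}\bar q_j$. This gives (4). ∎

## D Data models: proof of Proposition 1

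We use the following heat kernel facts (Li and Yau, 1986; Berline et al., 1992).

- For $t\le1$, $p_t(x,y)\le Ct^{-d/2}e^{-c\operatorname{dist}(x,y)^2/t}$.
- As $t\to0$, $t^{d/2}p_t(\exp_x\sqrt t\,a,\exp_x\sqrt t\,b)\to(4\pi)^{-d/2}e^{-|a-b|^2/4}$, uniformly in $x$ and bounded $a,b$.
- The Laplace eigenvalues obey Weyl's law $\beta_l\sim4\pi^2|l|^2$.

In particular, $\sum_{\langle l\rangle\le m}|\phi_l(x)|^2\lesssim m$.

### D.1 Concentration for independent samples

Let $v=W_m\overline{\phi(x)}$ and $\vartheta=\|v\|^2/m$. On a manifold, $\vartheta$ is bounded, by dyadic summation. In the Wishart model, its moments are bounded, by Minkowski's inequality.

The matrix $W_m\Delta W_m$ is a sum of $N$ independent copies $X_i$ of $(vv^*-W_m^2)/N$. For independent centered self-adjoint summands and $p\ge2$, the noncommutative Rosenthal inequality (Junge and Xu, 2003) states

$$
\mathbb E\operatorname{Tr}\Big|\sum X_i\Big|^p\le C_p\Big[\operatorname{Tr}\Big(\sum\mathbb EX_i^2\Big)^{p/2}+\sum\mathbb E\operatorname{Tr}|X_i|^p\Big].
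$$

The last term is $\lesssim N(m/N)^p\le m(m/N)^{p/2}$.

For the first term, $\sum\mathbb EX_i^2\preceq(m/N)B$, where $B=\mathbb E[\vartheta vv^*]$. For a unit vector $e$ we have $\mathbb E|\langle e,v\rangle|^2\le1$. Hölder's inequality then gives $\langle e,Be\rangle^{p/2}\le\mathbb E[\vartheta^{p/2}|\langle e,v\rangle|^2]$. Summing over an eigenbasis of $B$ yields $\operatorname{Tr}B^{p/2}\lesssim m$. This proves Assumption 1.

### D.2 Small eigenvalues for independent samples

Fix $y\ge1$ and let $g_l=\exp(-\beta_l(yN)^{-2/d})$, with $\beta_l=4\pi^2|l|^2$ in the Wishart model. Then $\sum g_l\asymp yN$ and $\lambda_l\gtrsim(yN)^{-\nu}g_l$. So $H=NS\operatorname{diag}(g)S^*/\sum g_l$ satisfies

$$
S\Lambda S^*\succeq cy^{1-\nu}N^{-\nu}H .
$$

The diagonal entries of $H$ tend to one in mean square. The off-diagonal entries have second moment $\sum g_l^2/(\sum g_l)^2\lesssim1/(yN)$. Hence the expected number of eigenvalues of $H$ below $1/2$ is at most $4\mathbb E\|H-I\|_{\rm HS}^2\le CN/y+o(N)$. This proves Assumption 2(b).

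### D.3 Local moments and homogeneity

**Random Torus.** We use the partition expansion known for random Vandermonde matrices (Ryan and Debbah, 2009). Here $V_{kl}=N^{-1}\sum_ie^{2\pi\mathrm i(l-k)\cdot x_i}$, which is shift invariant and has $\chi=1$.

Expand $\mathbb E\operatorname{Tr}\prod_{a=1}^q(u_a(D)V)$ over frequencies $l_1,\dots,l_q$. Group the terms by the partition $\pi$ that records equal sample indices. A partition has weight $N^{|\pi|-q}(1+o(1))$ and imposes

$$
\sum_{a\in B}(l_{a+1}-l_a)=0\qquad\text{for each block }B .
$$

These are flow conservation laws on a connected graph with $|\pi|$ vertices and $q$ edges. A flow is determined by its values on the $q-|\pi|+1$ edges outside a spanning tree, and these values are free. Riemann sums give

$$
\lim_N\frac1N\mathbb E\operatorname{Tr}\prod_{a=1}^q(u_a(D)V)=\sum_\pi\int_{\text{flows of }\pi}\ \prod_{a=1}^qu_a(|\xi_a|^d)\,d\xi.\tag{19}
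$$

Each integral is at most $C^q$, and there are at most $q^q$ partitions. This proves Assumption 2(a).

For a word $X$, the quantity $\mathbb E|X_{kl}|^2$ has the same expansion with two edges pinned to $k$ and $l$. If removing these edges disconnects the graph, conservation forces $k=l$. Otherwise some spanning tree avoids both. Then only $q-|\pi|-1$ edges are free, and the contribution is $O(1/N)$. This proves Assumption 3.

**Wishart.** Wick's formula gives (19) with the sum restricted to non-crossing partitions (Nica and Speicher, 2006). For such a partition, the flows are exactly the sequences constant on the blocks of its Kreweras complement, so its term is the same as on the torus.

Shift invariance and $\chi=1$ are immediate. For $k\ne l$, sign symmetry gives $\mathbb EX_{kl}=0$. A word involves only an $N\times O(N)$ submatrix $S'$ of $S$, and $\|S'\|_{\rm op}$ has bounded moments. The gradient of $X_{kl}$ in the underlying standard Gaussians has norm at most $CN^{-1/2}$ times a power of $\|S'\|_{\rm op}$. The Gaussian Poincaré inequality gives $\mathbb E|X_{kl}|^2\lesssim1/N$.

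**Manifolds.** For diagonal matrices $w_a$, Assumption 1 and Hölder's inequality give

$$
\Big|N^{-1}\mathbb E\operatorname{Tr}\prod_a(w_aV)\Big|\lesssim\prod_a\|w_aW_N^{-2}\|_{\rm op}.
$$

By the Stone–Weierstrass theorem and Weyl's law, each $u_a(D)$ is approximated in this weighted norm, for large $N$, by combinations of the matrices $\operatorname{diag}(\exp(-t\beta_lN^{-2/d}))$ with $t>0$. It therefore suffices to treat these matrices.

For them, the term of a partition $\pi$ is $N^{|\pi|-q-1}(1+o(1))$ times an integral over $|\pi|$ points. The integrand is a product of $q$ heat kernels along the edges of the connected graph above. Fix one point and rescale the others by $N^{-1/d}$ in normal coordinates. The Gaussian bound permits dominated convergence. The limit is an integral of Euclidean heat kernels, which does not depend on the manifold. So the local moments are those of the torus.

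### D.4 Lattice model

Here $V$ is shift invariant and block diagonal over the residue classes modulo $M$. Each block has rank one, with entries of modulus one. Entries of words vanish between different classes, so Assumption 3 holds with $\chi=0$.

The moments are Riemann sums $N^{-1}\sum_{\mathcal R}\prod_a\sum_{l\in\mathcal R}u_a(\langle l\rangle/N)$ over the classes $\mathcal R$, and are bounded by $C^q$. The eigenvalues of $S\Lambda S^*$ are $\sum_{l\in\mathcal R}\lambda_l\gtrsim N^{-\nu}$. This proves Assumption 2.

Let $w_{\mathcal R}=\sum_{l\in\mathcal R}(W_m)_{ll}^2$. Then $w_{\mathcal R}\lesssim1$ and $\sum_{\mathcal R}w_{\mathcal R}\lesssim m$. Without its largest term, $w_{\mathcal R}$ is $\lesssim(m/N)^\alpha\le m/N$. The block of $W_m\Delta W_m$ has zero diagonal, so its squared Hilbert–Schmidt norm is $\lesssim w_{\mathcal R}\,m/N$. Raising this to the power $p/2$ and summing over classes proves Assumption 1. ∎

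## E Proofs of the consequences

**Corollary 1.** By (4), $\mathcal E_n=o(\bar L)$ for each $n$, so (3) gives $L\sim L^0$. The modes omitted from NMNO have $\langle l\rangle\gtrsim N$ and contribute $o(\bar L)$. There is no leakage for $\kappa<2\nu$. For bounded $h$ and fixed $\sigma$, the leakage is $O(A_N/N)$, whereas

$$
L^0\gtrsim\sum_l\min(|c_l|^2,\sigma^2/N)\asymp N^{-\kappa/(\kappa+1)}.
$$

This proves the corollary.

To recover the Circle case of VPY, note that all eigenvalues entering $L$ and $L^{\rm nmno}$ lie in an interval $[cN^{-\nu},C]$. Redefine $h$ to be linear below this interval and constant above it. Their Lipschitz hypothesis says that $\lambda|h'|\lesssim\min(|h|,|r|)$. It gives $\bar L\lesssim L^{\rm nmno}$, and $\bar L_j\le C_j(h(cN^{-\nu})^2+a_N)$. The latter is $o(L^{\rm nmno})$ when $\nu$ is not a localization scale. ∎

**Corollary 2.** Write $t=m^\nu$. Then $\bar r_j\lesssim\exp(-c(m/m_j)^\nu)$ and $\bar q_j\lesssim\min(1,(m/m_j)^{2\nu})$. Hence

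$$
\bar L\lesssim m^{-\kappa}+A_Nm^{1-2\nu}/N+\sigma^2m/N ,
$$

and each fixed $\bar L_j$ is of smaller order.

The three sums in (2) are Riemann sums for integrals against $v_d\nu^{-1}\lambda^{-1-1/\nu}d\lambda$. Evaluating these integrals gives the right side of (5). So $\bar L=O(L^0)$, and Corollary 1 proves (5).

At the stated time, the first and third terms of (5) have the same order, and together they are the NMNO asymptotic. The ratio of the second term to the third is of order $(\sigma t)^{-2}$. This gives the threshold. ∎

**Corollary 3.** Here $\bar r_j\lesssim2^{-j\nu}$, and $\bar q_j\lesssim1$ when noise is present. So $\bar L\lesssim a_N+\sigma^2$. For large $N$, the functions $\tilde r_n$ and $\tilde q_n$ do not depend on $N$.

Normalize the signal and noise parts by $a_N$ and $\sigma^2$. Then every sum in $L^0$ and $\mathcal E_n$ converges. Each is either a Riemann sum or, up to $o(1)$, an average of a power of $\mu(1-g(\mu))$ at $\mu=N^\nu\lambda_l$ with weights $b_l^2/A_N$. These weights concentrate where $\mu\to\infty$. Appendix C estimates the two parts of (1) separately, so both normalized parts are Cauchy sequences.

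It remains to show $B_g>0$. For $\kappa<2\nu$, the map from target to estimator has rank at most $N$. By the Eckart–Young theorem, the signal part is $\gtrsim N^{-\kappa}$.

For $\kappa\ge2\nu$, take a cube of indices with between $2N$ and $CN$ elements. Let $\Pi$ project onto the vectors supported in it and annihilated by $S$. Since $\operatorname{rank}S\le N$, some diagonal entry of $\mathbb E\Pi$ is at least $1/2$. By Assumption 3(a), we can translate the cube so that this entry sits at any given $l$ with $\langle l\rangle\le N$.

The vector $v=\Lambda^{-1}\Pi e_l$ is orthogonal to the range of $\Lambda S^*$, which contains every estimator. Also $\langle v,e_l\rangle=\Pi_{ll}/\lambda_l$ and $\|v\|^2\lesssim N^{2\nu}\Pi_{ll}$. So the expected squared distance from $e_l$ to this range is $\gtrsim N^{-2\nu}\lambda_l^{-2}$. Summing with weights $|c_l|^2$ shows that the signal part is $\gtrsim a_N$. ∎

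**Proposition 2.** Now $\Gamma^2=\Lambda$. Put $m=\rho N$ and $\eta=\sigma^2/N=m^{-\nu}$. Formula (1) becomes

$$
2L=\mathbb E\operatorname{Tr}\big[\Lambda\,(r^2+\eta h^2/\lambda)(T)\big].
$$

The function in brackets is minimized pointwise by $h=\lambda/(\lambda+\eta)$, with value $\eta/(\lambda+\eta)$. In the units of scale $m$, this gives

$$
2\inf_hL=m^{1-\nu}\tau(P^2Z).
$$

The trace converges by Lemma 6(a), and we call its limit $\Psi(\rho)$. Likewise $\Psi^0=\lim\tau(P^2)$.

By Lemma 1, with constants independent of $\rho$,

$$
\tau(P^2Z)=\sum_{k<K}(-1)^k\tau(P^2E^k)+O(\rho^{K/2}),\qquad\tau(P^2E)=0.\tag{20}
$$

Put $w(\xi)=(1+|\xi|^{d\nu})^{-1}$. Formula (19) extends to the weights occurring here by truncation.

*Wishart versus $L^0$.* Taking $K=3$ gives

$$
\Psi^{\rm wishart}-\Psi^0=\rho\int w\int w^2+O(\rho^{3/2}).
$$

*Lattice.* Here $\tau(P^2E^2)=m^{-1}\sum_{k\ne l,\,k\equiv l}P_{kk}^4P_{ll}^2\asymp\rho^\nu$. So $\Psi^{\rm lattice}-\Psi^0=o(\rho)$ by (20). By Appendix D.4, $\|E\|_{\rm op}$ is bounded, so $Z\succeq cI$. The identity $Z=I-E+EZE$ then gives $\Psi^{\rm lattice}-\Psi^0\gtrsim\rho^\nu>0$.

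*Manifold versus Wishart.* The only crossing partition of at most four points is $\{1,3\},\{2,4\}$. Taking $K=5$ gives

$$
\Psi^{\rm manifold}-\Psi^{\rm wishart}=\rho^2\!\iiint w(\xi_1)^2w(\xi_2)w(\xi_3)w(\xi_1-\xi_2+\xi_3)\,d\xi_1d\xi_2d\xi_3+O(\rho^{5/2}).
$$

The integral is positive, so all three inequalities hold for small $\rho$. ∎
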